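\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Heavy-tailed queues in the free phase of a minimal congestion model on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether hysteresis leaves a trace in the free phase of the traffic model of De Martino, Dall'Asta, Bianconi and Marsili, where nodes holding at least $n^*$ packets may reject arrivals. On $\Z^d$ we prove that it does. Below the mean-field hysteresis window, the stationary queue length has an exponential tail. Inside the window the tail is at least $\exp[-C(\log n)^d]$, for every $n^*$. For large $n^*$ we prove an upper bound of the same form in an explicit lower part of the window, for every absorption probability. When that probability is close to one and $n^*$ is large, we find a staircase of regimes. Away from the transition points the tail is $\exp[-(\log n)^{D+o(1)}]$, and $D$ takes the values $d,d-1,\dots,1$ as the load grows. On the last step the tail lies between two power laws, and beyond it the queues diverge. The model has neither disorder nor heavy-tailed input.
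\end{abstract}

\section{Introduction}

Simple particle systems help to separate the features of network traffic that are imposed from outside from those that the network generates itself. Broad distributions of queue lengths are usually put in the first class. Indeed, a Jackson network with Poisson input and exponential service has geometric queues up to the onset of congestion.

De Martino, Dall'Asta, Bianconi and Marsili \cite{DDBM} added one rule to such a network: a node with a long queue may reject incoming packets. On regular graphs their mean-field theory gives a window of loads in which a free and a congested phase coexist. It describes the free phase by independent queues with exponential tails, so that nothing happens to this phase when the load enters the window. Can one tell, from the stationary statistics of a single queue in the free phase, that the congested phase has become possible?

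We show that on $\Z^d$ one can. The tail ceases to be exponential exactly at the lower edge of the window. In the parameter ranges of Theorems \ref{t1} and \ref{t2}, its shape reveals the smallest dimension of a congested slab that can sustain itself.

To our knowledge, the closest rigorous results are the following. Banerjee and Sankararaman \cite{BS} proved exponential tails for the interference networks of \cite{SBF}, another monotone system of queues on $\Z^d$ slowed down by their neighbors. Gamarnik and Meyn \cite{GM} designed a finite network and a scheduling policy for which exponential primitives give a tail heavier than $n^{-\log n}$. Here the policy is a plain threshold rule, the bounds are two-sided, and the type of tail changes repeatedly with the load.

Our lower bound is a rare-region argument. Regions whose lifetime is exponential in their diameter are known to give relaxation of the form $\exp[-(\log t)^d]$ in disordered systems \cite{Gop}; see also \cite{Lor}. In the present model the dynamics creates these regions itself. The main difficulty is the upper bound. Stability theorems of Toom's type \cite{Toom,BG,CL} concern droplets that disappear in a time linear in their size. Ours live exponentially long, and meet many others in the meantime.

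Section \ref{s2} defines the model and states the results. Section \ref{s3} proves the exponential bound and the lower bounds, and reduces the remaining upper bounds to an automaton. Section \ref{s4} specializes to the square lattice, and Section \ref{s5} lists what remains open. The reduction is proved in Appendix \ref{aA}, and the automaton is analyzed in Appendices \ref{aB} and \ref{aC}.

\section{The model}\label{s2}

\subsection{Definition of the model}

Node $i\in\Z^d$ holds $n_i$ packets and creates new ones at rate $p$. It is \emph{open} if $n_i<n^*$ and \emph{closed} otherwise. A nonempty node tries at rate $1$ to send a packet to a uniformly chosen neighbor. A closed neighbor rejects it with probability $\bar\eta$, and then nothing changes. An accepted packet is absorbed with probability $\mu$, and otherwise joins the neighbor's queue. Throughout,
\[
d\ge1,\qquad 0<p<\mu\le1,\qquad 0<\bar\eta\le1,\qquad n^*\ge1 .
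\]
Put $a=1-\bar\eta$. The hysteresis window found in \cite{DDBM} for $n^*\to\infty$ is $a\mu<p<\mu$. We measure the load by its position in this window,
\[
\theta=\frac{p-a\mu}{\bar\eta\mu}.
\]

The dynamics is monotone. Run two copies $\underline n\le\underline n'$ with the same clocks and coins. A hop $i\to j$ occurs in the lower copy alone only if $n_j<n^*\le n'_j$, and in the upper copy alone only if $n_i=0<n'_i$. Neither case breaks the order. Starting from the empty network, the law therefore increases in time, and we can define
\[
\Pi(n)=\lim_{t\to\infty}\PP(n_0(t)\ge n)=\sup_t\PP(n_0(t)\ge n).
\]
The network is \emph{free} if $\Pi(n)\to0$. In that case $\Pi$ is the tail of the minimal stationary state. Lower bounds on $\Pi$ hold for every stationary state.

\subsection{Phenomenology of the tails}

Unless otherwise stated, positive constants $c,C$ may depend on all the parameters, but not on $n$ or on time. ``Large $n^*$'' means larger than a number depending on $d,p,\mu,\bar\eta$.

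\begin{thm}\label{t1}
Let $\theta_d=1/\max(2d,3)$. For all $n\ge2$:
\begin{itemize}
\item[i.] if $\theta<0$, then $\Pi(n)\le Ce^{-cn}$;
\item[ii.] if $\theta>0$, then $\Pi(n)\ge\exp[-C(\log n)^d]$;
\item[iii.] if $0<\theta<\theta_d$ and $n^*$ is large, then $\Pi(n)\le C\exp[-c(\log n)^d]$.
\end{itemize}
\end{thm}

To go deeper into the window, let $r\in\{1,\dots,d+1\}$ and $D=d+1-r$, and consider the conditions
\begin{align}
\bar\eta\mu\theta&>\frac{r-1}{2d}\,(1-a\mu),\label{L}\\
\mu\theta+1-\mu&<\frac r{2d}.\label{U}
\end{align}
For $\mu=1$ they read $(r-1)/2d<\theta<r/2d$. For fixed $\bar\eta$ and fixed $\theta$ in this interval, both hold when $\mu$ is close enough to $1$.

\begin{thm}\label{t2}
\begin{itemize}
\item[i.] If $r\le d$, conditions \eqref{L} and \eqref{U} hold, and $n^*$ is large, then the network is free and
\[
-\log\Pi(n)=(\log n)^{D+o(1)}\qquad(n\to\infty).
\]
For $D=1$ and for $D=d$, moreover, $c(\log n)^D\le-\log\Pi(n)\le C(\log n)^D$ for large $n$.
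\item[ii.] If \eqref{L} holds with $r=d+1$, then for every $n^*$ there is no stationary state with finite queues.
\end{itemize}
\end{thm}

In particular, for $d\ge2$ the constant $\theta_d$ cannot be replaced by a larger one that is independent of $\mu$.

\section{Analytical approach to the stationary state}\label{s3}

\subsection{Drift and noise}

Let $u_i$ and $o_i$ be the indicators that $i$ is nonempty and that it is open. Its acceptance probability is $v_i=a+\bar\eta o_i$. Write $(Pf)_i$ for the average of $f$ over the neighbors of $i$. The drift of $n_i$ is
\[
F_i=p+(1-\mu)v_i(Pu)_i-u_i(Pv)_i .
\]
Thus $|F_i|\le1$, and
\begin{equation}\label{drift}
F_i\le\bar\eta\,[\mu\theta+(1-\mu)o_i-(Po)_i]\qquad\text{when }n_i>0 .
\end{equation}

\begin{lem}\label{noise}
Fix an initial state and divide time into deterministic slots of lengths $\tau_k$. On an enlarged probability space there are independent variables $\zeta_{j,k}$ such that, for all $i$ and all $s\le t$ in slot $k$,
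\[
\Big|n_i(t)-n_i(s)-\int_s^tF_i\Big|\le\max_{|j-i|\le1}\zeta_{j,k}.
\]
For $\alpha>0$ and $l\ge1$ they satisfy $\PP(\zeta_{j,k}\ge l\alpha\tau_k)\le Ce^{-cl\tau_k}$, where $c,C$ depend only on $\alpha$ and $d$.
\end{lem}

\begin{proof}
There are $2d+2$ types of transition originating at $j$: creation, absorption, and transfer to each neighbor. All have rate at most $1$. Count each type during each slot, and continue each count after its slot with an independent unit Poisson process.

By Meyer's theorem \cite{Mey}, counting processes with continuous unbounded compensators and no common jumps become independent unit Poisson processes $Y$ when each is parametrized by its compensator. Let $\zeta_{j,k}$ be $8d+4$ times the largest value of $\sup_{s\le\tau_k}|Y(s)-s|$ among the processes belonging to $(j,k)$. Since $4d+2$ types affect $n_i$, the first claim follows. The second is Doob's inequality for $e^{\pm\lambda(Y(s)-s)}$ with small $\lambda$.
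\end{proof}

\subsection{Below the window}

We prove Theorem \ref{t1}(i). Let $f_i=e^{\lambda n_i}$ with $0<\lambda\le1$, and let $w_{ij}=(1-\mu)u_iv_j/2d$ be the transfer rate. Transfers across the edge $ij$ contribute at most
\[
\lambda(w_{ij}-w_{ji})(f_j-f_i)+C\lambda^2(f_i+f_j)
\]
to the drift of $f_i+f_j$. The first term is nonpositive, because $n_i\ge n_j$ implies $w_{ij}\ge w_{ji}$. Creation and absorption contribute at most $[p(e^\lambda-1)-a\mu(1-e^{-\lambda})]f_i+1$ to the drift of $f_i$. By translation invariance,
\[
\frac{d}{dt}\E f_0\le[\lambda(p-a\mu)+C\lambda^2]\,\E f_0+1 .
\]
If $p<a\mu$ and $\lambda$ is small, $\E f_0$ stays bounded, which proves the claim.

\subsection{Congested droplets}

A congested droplet drains from its rim while its interior keeps filling. Each layer therefore lasts longer than the previous one by a constant factor. A $D$-dimensional droplet of radius $R$ costs $e^{-CR^D}$ in probability and produces a queue of length $e^{cR}$.

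\begin{prop}\label{low}
If \eqref{L} holds, then $\Pi(n)\ge\exp[-C(\log n)^D]$ for all $n\ge2$.
\end{prop}

\begin{proof}
Let $S_R=\{-R,\dots,R\}^D\times\{0,1\}^{r-1}$. A node of $S_{R-1}$ has $r-1$ neighbors outside $S_R$. While all of $S_R$ is closed, its drift is thus at least
\[
p+(1-\mu)a\Big(1-\frac{r-1}{2d}\Big)-a-\bar\eta\frac{r-1}{2d}
=\bar\eta\mu\theta-\frac{r-1}{2d}(1-a\mu)=:\delta\in(0,1].
\]
Put $X_k=X_0(1+\delta/4)^k$, with $X_0$ a large constant. With probability at least $c^{|S_R|}$, every node of $S_R$ creates at least $n^*+X_0$ packets and attempts no hop before time $1$. From that time apply Lemma \ref{noise} with $\tau_k=X_k/2$, $0\le k<R$.

Suppose that $\zeta_{j,k}\le\delta X_k/4$ for all these $k$ and all $j$ within distance $1$ of $S_R$. For $X_0$ large, independently of $R$, this has probability at least
\[
\prod_{k\ge0}\big(1-Ce^{-cX_k}\big)^{(2d+1)|S_R|}\ge2^{-(2d+1)|S_R|}.
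\]
If slot $k$ starts with $n_i\ge n^*+X_k$ on $S_{R-k}$, these queues lose at most $3X_k/4$ during the slot, so they stay closed. Hence each queue in $S_{R-k-1}$ gains at least $\delta X_k/4$. By induction the origin reaches $X_R$, which exceeds $n$ for some $R\le C\log n$.
\end{proof}

The case $r=1$ is Theorem \ref{t1}(ii). The case $r=d+1$ gives $\inf_n\Pi(n)>0$, which proves Theorem \ref{t2}(ii).

\subsection{Reduction to an erosion automaton}

Fix $r\le d$, an integer $A\ge1$, and $\epsilon\in(0,1)$. Sites $x\in\Z^d$ carry integer heights $h_x\ge0$. A site is \emph{exposed} if it has neighbors of height zero along at least $r$ distinct axes. Set
\[
\Psi_x(h)=\begin{cases}0&\text{if }h_x=0,\\ h_x-1&\text{if $h_x>0$ and $x$ is exposed},\\ h_x+A&\text{otherwise.}\end{cases}
\]
Starting from $h(0)=0$, let
\[
h_x(t)=\Psi_x(h(t-1))+A\,\xi_x(t),
\]
where the numbers of \emph{errors} $\xi_x(t)$ are independent, with $\PP(\xi\ge l)=\epsilon^l$. The map $\Psi$ is monotone.

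\begin{prop}\label{comp}
Let $\theta>0$. Suppose that \eqref{U} holds, or that $r=1$ and $\theta<\theta_d$. There is an $A$ such that, for every $\epsilon$ and all sufficiently large $n^*$, the queue $n_0(tn^*/4)$ is stochastically dominated by $n^*(1+h_0(t))$ for every integer $t\ge0$.
\end{prop}

\begin{prop}\label{auto}
Given $d,r,A$, fix $\epsilon$ small enough. Then
\[
\sup_t\PP(h_0(t)\ge n)\le C_\beta\exp[-c_\beta(\log n)^\beta]
\]
holds with $\beta=D$ if $r\in\{1,d\}$, and with every $0<\beta<D$ otherwise.
\end{prop}

These two propositions give Theorem \ref{t1}(iii). Together with Proposition \ref{low}, they give Theorem \ref{t2}(i).

\section{Application to the square lattice}\label{s4}

For $d=2$ and $\mu=1$ the theorems cover every load except three values:
\begin{center}
\begin{tabular}{lll}
load & tail $\Pi(n)$ for large $n$ & threshold\\\hline
$\theta<0$ & at most $Ce^{-cn}$ & any $n^*$\\
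$0<\theta<1/4$ & between $e^{-C(\log n)^2}$ and $e^{-c(\log n)^2}$ & large $n^*$\\
$1/4<\theta<1/2$ & between $n^{-C}$ and $n^{-c}$ & large $n^*$\\
$\theta>1/2$ & bounded away from zero & any $n^*$
\end{tabular}
\end{center}
The droplets that give the last three lower bounds are squares, strips of width two, and single plaquettes.

The test of factorization in \cite{DDBM} uses a square lattice with $\mu=0.2$, $\bar\eta=0.5$, $p=0.12$ and $n^*=10$, so that $\theta=0.2$. By Theorem \ref{t1}(ii), no stationary state of the infinite lattice with these parameters has an exponential tail. This is compatible with the negligible correlations measured there, since the droplets can be very rare. For the same rates and large $n^*$, Theorem \ref{t1} gives a tail of log-normal type. We do not know whether $n^*=10$ is large enough.

\section{Conclusions}\label{s5}

On $\Z^d$, the lower edge of the hysteresis window is also the point where the free phase loses its exponential tail. For short routes and large thresholds, further changes follow as slabs of lower dimension become self-sustaining.

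We have not determined the tails at the transition points, identified the exponent of the power law, or removed the $o(1)$ for $1<D<d$. For small $\mu$ and $\theta\ge\theta_d$ we have only lower bounds, and we do not know whether the staircase survives there. Heterogeneous networks also remain to be studied.

\appendix

\section{Comparison with the automaton}\label{aA}

\subsection{Pockets}

We prove Proposition \ref{comp}, using slots of length $\tau=n^*/4$. To each site $x$ we will attach a finite set of nodes $\Lambda_x$, its \emph{pocket}, with a subset called its \emph{core}. The core of $\Lambda_0$ will contain the origin. Let $\ell_{x,i}=0$ on the core and $\ell_{x,i}=n^*$ on the rest of $\Lambda_x$, and put
\[
H_x=\max_{i\in\Lambda_x}(n_i-\ell_{x,i}).
\]
Let $\Delta_x$ be the set of nodes within distance $1$ of some $\Lambda_y$ with $|y-x|\le1$. The pockets will not depend on $n^*$. For some $\nu$, each $\Delta_x$ will have at most $\nu$ nodes, and each node will lie in at most $\nu$ of these sets. We will find $0<\alpha\le\sigma\le1$, independent of $n^*$, such that the following holds for large $n^*$.

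\begin{itemize}
\item[(P)] Suppose that $\zeta\le\alpha\tau$ on $\Delta_x$ in a slot $[0,\tau]$. Suppose also that $H_y(0)\le\sigma\tau$, either for $y=x$ or for neighbors $y$ of $x$ along $r$ distinct axes. Then $H_x(\tau)\le\max\{H_x(0)-\sigma\tau,\ \sigma\tau\}$.
\end{itemize}
Under these hypotheses the queues in the pockets concerned change by at most $2\tau=n^*/2$. In particular, the cores of the sites $y$ stay open throughout the slot.

Assume (P). The independent variables $Z_{j,t}=\lfloor\zeta_{j,t}/\alpha\tau\rfloor$ satisfy $\PP(Z\ge l)\le q^l$, where $q\to0$ as $n^*\to\infty$. We can therefore arrange that $Z_{j,t}\le\min_{x:\,j\in\Delta_x}Z^x_{j,t}$, with independent variables satisfying $\PP(Z^x_{j,t}\ge l)=q^{l/\nu}$. The maxima $\max_{j\in\Delta_x}Z^x_{j,t}$ are independent over $(x,t)$ and have tails at most $(\nu q^{1/\nu})^l$. For large $n^*$ we thus obtain a coupling with $Z_{j,t}\le\xi_x(t)$ for all $j\in\Delta_x$.

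Take $A\ge1+3/\sigma$. In slot $t$, the quantity $H_x$ grows by at most $(2+\xi_x(t))\tau$. This is at most $A\sigma\tau$ if $\xi_x(t)=0$, and at most $(A\xi_x(t)-1)\sigma\tau$ otherwise. Together with (P), induction gives $H_x(t\tau)\le\sigma\tau(1+h_x(t))$, and the proposition follows. It remains to construct the pockets.

\subsection{Short routes}

Assume \eqref{U}, and let both pocket and core be $x+\{0,1\}^d$. Under the hypotheses of (P), every node of $\Lambda_x$ has at least $r$ open neighbors throughout the slot. By \eqref{drift}, its drift while nonempty is at most $-\gamma$, where $\gamma=\bar\eta(r/2d-\mu\theta-1+\mu)>0$. Hence $n_i(\tau)\le\max\{n_i(0)-\gamma\tau,1\}+\alpha\tau$. Property (P) holds with $\sigma=\gamma/2$ and $\alpha=\gamma/4$.

\subsection{Routes of arbitrary length}

Now let $r=1$ and $\theta<\theta_d$. We bound from below the fraction of time for which nodes are open by an expanding radial profile, as is done with subsolutions of reaction--diffusion equations \cite{AW}.

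\paragraph{A planar profile.} Define $\omega\in(0,2\pi/3]$ by $1-\cos\omega=3\mu/2$ if $d\ge2$, and by $1-\cos\omega=\mu$ if $d=1$. Put
\[
\psi(s)=\tfrac13-\tfrac23\cos(\omega s+\pi/3),\qquad s_1=2\pi/(3\omega)\ge1 .
\]
Let $\phi$ equal $0$ for $s\le0$, $\psi$ on $[0,s_1]$, and $1$ for $s\ge s_1$. It is nondecreasing and Lipschitz, and $\phi\ge\psi$ on $[-1,\infty)$. We claim that for every unit vector $z\in\mathbb R^d$ and every $s\ge0$,
\begin{equation}\label{planar}
\frac1{2d}\sum_{k,\pm}\phi(s\pm z_k)-(1-\mu)\phi(s)\ge\mu\theta_d .
\end{equation}
By monotonicity it suffices to take $s\le s_1$. Let $\Sigma=d^{-1}\sum_k(1-\cos\omega z_k)$. Replacing $\phi$ by $\psi$, we bound the left side below by
\[
\mu\psi(s)-\Sigma\big(\psi(s)-\tfrac13\big)\ge\min\{\Sigma/3,\ \mu-2\Sigma/3\}.
\]
For $d=1$ we have $\Sigma=\mu$, and the claim follows. For $d\ge2$, since $(1-\cos t)/t^2$ decreases on $(0,\pi]$,
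\[
\frac{3\mu}{2d}\le\Sigma\le\frac{\omega^2}{2d}\le\frac{2\pi^2\mu}{9d}\le\frac{9\mu}{4d}.
\]
Both terms of the minimum are then at least $\mu/2d$.

\paragraph{The pockets.} Let $\gamma=\bar\eta\mu(\theta_d-\theta)/2$. For a site $y$ and integers $k\ge0$, set
\[
g^k_i=\phi\big(R+k/M-|i-y/M|\big),
\]
with the Euclidean norm. If $R$ and $M$ are large enough, then for all $y$ and $k$,
\begin{equation}\label{radial}
\bar\eta\,[\mu\theta+(1-\mu)g_i^{k+1}-(Pg^k)_i]\le-\gamma\qquad\text{whenever }g_i^{k+1}>0 .
\end{equation}
Indeed, if $|i-y/M|\le R-s_1-1$, all the values involved equal $1$. Otherwise the distances of the neighbors of $i$ from $y/M$ are $|i-y/M|\pm z_j+O(1/R)$, where $z$ is the radial unit vector. Then \eqref{planar} applies with an error $O(1/R+1/M)$.

Fix such $R,M$ and an integer $L\ge Ms_1$. The pocket of $x$ is $\{i:|i-x/M|<R+L/M\}$, and its core is $\{i:|i-x/M|<R\}$.

\paragraph{Proof of (P).} Assume its hypotheses, with $\alpha\tau\ge1$. Put $C_0=0$, $C_{k+1}=C_k+(2C_k+4)/\gamma$, and
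\[
\sigma=\frac{\gamma}{3C_L+3},\qquad\alpha=\frac{\sigma}{C_L+2},\qquad t_k=C_k\sigma\tau .
\]
We show by induction on $k\le L$ that
\begin{equation}\label{open}
\int_s^t(o_i-g_i^k)\ge-C_k\alpha\tau\qquad\text{for all $i$ and }t_k\le s\le t\le\tau .
\end{equation}
For $k=0$ this holds because the core of $y$ stays open. Assume it for $k$. Let $i\in\Lambda_x\cup\Lambda_y$ have $g_i^{k+1}>0$, and be nonempty on $[s,t)\subset[t_k,\tau]$. Then \eqref{drift}, \eqref{radial} and Lemma \ref{noise} give
\begin{equation}\label{incr}
n_i(t)-n_i(s)\le\bar\eta(1-\mu)\int_s^t(o_i-g_i^{k+1})-\gamma(t-s)+(C_k+1)\alpha\tau .
\end{equation}

Let $k<L$. Only nodes with $g_i^{k+1}>0$ need to be considered, and these lie in $\Lambda_y$. Thus $n_i(t_k)\le n^*+(C_k+2)\sigma\tau$. The integrand in \eqref{incr} is nonpositive while $i$ is closed, so $i$ is open at some time in $[t_k,t_{k+1}]$. Every later closed period starts at height $n^*$. Hence $n_i\le n^*+(C_k+1)\alpha\tau$ on $[t_{k+1},\tau]$.

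Suppose that $\int_s^t(o_i-g_i^{k+1})<0$ for some $t_{k+1}\le s<t\le\tau$. We may replace $t$ by the first point of $[s,t]$ at which this integral is minimal. The node is closed just before $t$. So $n_i(t)\ge n^*-1$, and the node is nonempty on $[s,t)$. Now \eqref{incr} gives $\gamma(t-s)\le(2C_k+3)\alpha\tau$. The integral is at least $-(t-s)$, which proves \eqref{open} for $k+1$.

Finally, use \eqref{incr} with $k=L$. The function $g^{L+1}$ is positive on $\Lambda_x$ and equals $1$ on its core, so the integrand is nonpositive whenever $n_i>\ell_{x,i}$. If this inequality holds throughout $[t_L,\tau]$, then
\[
n_i(\tau)\le n_i(0)-\gamma\tau+(3C_L+2)\sigma\tau=n_i(0)-\sigma\tau .
\]
Otherwise, starting from the last upward crossing of $\ell_{x,i}$ if there is one, we get $n_i(\tau)-\ell_{x,i}\le1+(C_L+1)\alpha\tau\le\sigma\tau$. This proves (P).

\section{Renormalization of the automaton}\label{aB}

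We prove Proposition \ref{auto} for $D\ge2$. Grouping errors into errors of higher level is an idea of G\'acs \cite{Gacs}; see also \cite{BG}. The object that we renormalize is an inequality between occupation times.

\subsection{A class closed under blocking}

A \emph{run} of a set of integers is a maximal interval contained in it. An \emph{$(A,J,\epsilon)$-system} consists of random sets $B_x$ of positive integer times, and finitely many errors at each space-time point, with three properties.
\begin{itemize}
\item[(a)] Each run of $B_x$ begins at the time of an error at $x$.
\item[(b)] If $I$ is a finite initial segment of a run of $B_x$, and $y_1,\dots,y_r$ are neighbors of $x$ along distinct axes, then
\[
|I|\le A\sum_j|B_{y_j}\cap I|+JN,
\]
where $N$ counts the errors at $x,y_1,\dots,y_r$ during $I$.
\item[(c)] Any list of $k$ space-time points, with repetitions allowed, carries $k$ distinct errors with probability at most $\epsilon^k$.
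\end{itemize}
The sets $B_x=\{t:h_x(t)>0\}$ form an $(A+1,A,\epsilon)$-system. To see (b), sum the increments of $h_x$ over $I$, noting that $x$ is exposed whenever all the $h_{y_j}$ vanish.

Partition $\Z^d$ into cubes of side $b\ge2$ and volume $V=b^d$. A nonempty subset $S$ of a cube $Q$ is \emph{stuck} if none of its sites has neighbors in $Q\setminus S$ along $r$ distinct axes. Let $m=m(b)\le V$ be the least size of a stuck set. If $r=1$, then $m=b^d$. In general,
\begin{equation}\label{stuck}
m\ge\binom{\lfloor b/2\rfloor+D}{D}.
\end{equation}
This is a crude form of the extremal bounds of Bollob\'as, Smith and Uzzell for bootstrap percolation \cite{BSU}, where slabs like those of Proposition \ref{low} also appear. We use the same kind of induction.

Take $x\in S$, and orient each axis so that $\lfloor b/2\rfloor$ forward steps from $x$ remain in $Q$. Every site of $S$ reached in fewer forward steps has at least $D$ forward neighbors in $S$. Let $f(D,t)$ be the least number of sites reachable in at most $t$ steps under such a condition, in any dimension. Choose a forward neighbor $x+\mathbf e$ in $S$. Count separately the sites reached from it and those reached from $x$ without using $\mathbf e$. This gives $f(D,t)\ge f(D,t-1)+f(D-1,t)$. Since $f(0,t)=f(D,0)=1$, \eqref{stuck} follows.

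\begin{lem}\label{rg}
Consider an $(A,J,\epsilon)$-system with positive integers $A,J$, and put
\[
K=2rA,\qquad T=V^2K^VJ,\qquad T'=2(r+2)^2V^2K^{rb}T .
\]
Call the runs of $\bigcup_{x\in Q}B_x$ the episodes of $Q$, and call an episode long if its length is at least $T$. Let $B'_Q$ be the union of the long episodes. With suitable new errors, the sets $B'_Q$ form a system with parameters
\[
A'=2VK^{rb},\qquad J'=4T',\qquad\epsilon'=(VT'\epsilon)^m .
\]
\end{lem}

\begin{proof}
Let $I$ be a finite initial segment of an episode of $Q$, and let $x\in Q$. Every run of $B_x$ that meets $I$ begins in $I$. Summing (b) over these runs gives
\begin{equation}\label{sum}
|B_x\cap I|\le A\sum_j|B_{y_j}\cap I|+JN .
\end{equation}

\emph{Long episodes need $m$ errors.} Suppose that $Q$ has fewer than $m$ errors during $I$. Sites without errors have $B_x\cap I=\emptyset$. The other sites contain no stuck set. They can therefore be ordered so that each has neighbors in $Q$, along $r$ distinct axes, that are earlier or without errors. By \eqref{sum}, the $k$th of them has $|B_x\cap I|\le JmK^k$. Hence $|I|<T$. So a long episode contains at least $m$ errors in its first $T$ steps.

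\emph{New errors.} List the errors of $Q$ in time order. Cut the list just before the first error of each long episode. Divide each piece into consecutive groups of $m$, possibly followed by a smaller remainder. A group whose first and last times differ by less than $T'$ is a new error, placed at its first time.

Property (a) follows from the previous paragraph. Different new errors use disjoint sets of old ones. Given the position of a new error, each of its members has at most $VT'$ possible positions. A union bound gives (c).

Let $N_Q$ and $N'_Q$ count the old and new errors of $Q$ in an arbitrary finite interval $I$. Among the groups and remainders with a member in $I$, set aside the first and the last. Of the others, at most $N'_Q$ are new errors, and at most $|I|/T'$ are other groups. At most $N'_Q$ are remainders, because each is followed by a new error in $I$. Therefore
\begin{equation}\label{count}
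N_Q\le m\,(2N'_Q+|I|/T'+2).
\end{equation}

\emph{Property (b).} Let $I$ be a nonempty finite initial segment of a long episode of $Q$. Let $Q_1,\dots,Q_r$ be adjacent cubes along distinct axes. Let $N,N'\ge1$ count the old and new errors of these $r+1$ cubes during $I$. Let $U$ be the sum over $j$ of the time in $I$ covered by episodes of $Q_j$.

A path that steps in the $r$ chosen directions leaves $Q$ within $rb$ steps and enters some $Q_j$. Iterating \eqref{sum} thus gives $|B_x\cap I|\le K^{rb}(U+JN)$ for all $x\in Q$. Every episode begins with an error, so at most $N+r\le(r+1)N$ short episodes of the $Q_j$ meet $I$. Consequently
\[
|I|\le VK^{rb}\Big(\sum_j|B'_{Q_j}\cap I|+(r+2)TN\Big).
\]
By \eqref{count}, $N\le(r+1)V(4N'+|I|/T')$. The term containing $N$ therefore contributes at most $2T'N'+|I|/2$, and (b) follows.
\end{proof}

\subsection{Iteration}

Choose $b$ with $m>rb$, which is possible by \eqref{stuck} since $D\ge2$. Iterate Lemma \ref{rg}, and write $A_k,J_k,\epsilon_k,T_k$ for the quantities at level $k$. The $T_k$ increase to infinity, and $T_k\le J_{k+1}$. The recursions give
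\[
\log(VA_kJ_k)\le C_b(rb)^k\log(2A_0J_0),\qquad
\frac{\log(1/\epsilon_k)}{m^k}\ge\log\frac1{\epsilon_0}-\sum_{l\ge0}\frac{\log(VJ_{l+1})}{m^l}.
\]
The series converges. Hence $\epsilon_k\le e^{-m^k}$ for all $k$, provided that
\begin{equation}\label{small}
\log(1/\epsilon_0)\ge C'_b\log(2A_0J_0).
\end{equation}

Fix $t$, and consider the level-$l$ cube containing the origin. Its \emph{age} is the length, up to $t$, of its run containing $t$, or zero if there is none. If the age at level $l$ is at least $T_l$, the age at level $l+1$ is at least as large. No age exceeds $t$.

So if the age at level $0$ is at least $T_{k-1}$, some level $l\ge k$ has a positive age smaller than $T_l$. By (a) and (c), this has probability at most
\[
\sum_{l\ge k}T_l\epsilon_l\le Ce^{-m^k/2}.
\]
Since $\log T_k\le C(rb)^k$, the age at level $0$ exceeds $n$ with probability at most $C\exp[-c(\log n)^\beta]$, where
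\[
\beta=\frac{\log m}{\log(rb)} .
\]
If the age is at most $n$, then $h_0(t)\le An+A\sum_{t-n<s\le t}\xi_0(s)$. For $\epsilon<1/2$ the right side exceeds $2An$ with probability at most $e^{-cn}$. The height therefore obeys a bound of the same form as the age.

For $r=1$ take $b=2$, which gives $\beta=d$. For $1<r<d$, fix one admissible $b$, and fix $\epsilon$ satisfying \eqref{small}. Along this iteration $\log(1/\epsilon_k)/\log(2A_kJ_k)\to\infty$. After finitely many steps, \eqref{small} therefore holds for any prescribed admissible block size, and we can continue with that size. By \eqref{stuck}, this gives every $\beta<D$ without changing $\epsilon$.

\section{The marginal case}\label{aC}

For $D=1$ the argument of Appendix \ref{aB} fails, because the entropy of the error times grows at least as fast as their cost. We prove instead that $\sup_t\E h_0(t)\le1$ for small $\epsilon$. By Markov's inequality this gives Proposition \ref{auto} with $\beta=1$. The method is modeled on the Aizenman--Newman bound for the susceptibility in percolation \cite{AN}. Constants in this appendix depend only on $d$ and $A$.

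The \emph{clusters} at time $t$ are the nearest-neighbor components in $\Z^{d+1}$ of $\{(x,s):s\le t,\ h_x(s)>0\}$. Write $x\leftrightarrow y$ if $(x,t)$ and $(y,t)$ lie in the same cluster. With $\lambda=2d(A+1)$ and $w(y)=\lambda^{y_1+\dots+y_d}$, define
\[
W_t=\sum_yw(y)\,\E[h_0h_y;\,0\leftrightarrow y],\qquad
G_t=\sum_yw(y)\,\E[h_0;\,0\leftrightarrow y],
\]
all evaluated at time $t$. Deleting the errors of the first step shows that $W_{t+1}\ge W_t$. The reflection $z\mapsto y-z$ allows us to exchange $0$ and $y$ in any such expectation.

We show below that, if $W_t<\infty$, $G_t\le1$ and $\epsilon$ is small, then
\begin{equation}\label{WG}
W_{t+1}\le W_t-\tfrac12G_t+C\epsilon,\qquad G_{t+1}\le CG_t+C\epsilon .
\end{equation}
The first inequality forces $G_t\le2C\epsilon$, and the second then gives $G_{t+1}\le1$. Since $W_0=G_0=0$, induction yields $\E h_0(t)\le G_t\le1$ for all $t$.

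\paragraph{Existing connections.} Let $h=h(t)$, $\hat h=\Psi(h)$ and $\mathcal C=\{y:0\leftrightarrow y\}$. An unexposed site $y\in\mathcal C$ has a neighbor $y+\mathbf e_k\in\mathcal C$ in one of the $d$ positive directions. Hence
\[
\sum_{y\in\mathcal C}w(y)(\hat h_y-h_y)\le\Big(-1+\frac{(A+1)d}\lambda\Big)\sum_{y\in\mathcal C}w(y)=-\frac12\sum_{y\in\mathcal C}w(y).
\]
The sums converge because $G_t<\infty$. Write
\[
\hat h_0\hat h_y-h_0h_y=h_0(\hat h_y-h_y)+\hat h_y(\hat h_0-h_0),
\]
and exchange $0$ and $y$ in the expectation of the second term. We get
\[
\sum_yw(y)\,\E[\hat h_0\hat h_y;\,0\leftrightarrow y]\le W_t-\tfrac12G_t .
\]
The errors at time $t+1$ are independent of the past and add at most $C\epsilon G_t$. Pairs already connected at time $t$ thus contribute at most $W_t-G_t/2+C\epsilon$ to $W_{t+1}$, and at most $CG_t$ to $G_{t+1}$.

\paragraph{New connections.} Call $z$ \emph{new} if $h_z(t)=0$ and $\xi_z(t+1)\ge1$. Suppose that $0$ and $y$ are connected at time $t+1$ but not at time $t$. Along a connecting path, replace each vertex other than a new site at time $t+1$ by the time-$t$ cluster containing it or the point just below it. Then erase loops. The result is a chain of $k\ge1$ distinct new sites and some distinct clusters, in which no two clusters are consecutive.

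The errors inside a cluster reproduce its heights even when all other errors are deleted. This follows by induction in time, since $\Psi_x=0$ at a site of height zero, while the positive neighbors of a positive site lie in its cluster. Connections and lower bounds on heights in distinct clusters are therefore witnessed by disjoint finite sets of errors.

The van den Berg--Kesten inequality \cite{BK} states that increasing events of independent bits occur disjointly with probability at most the product of their probabilities. It applies here once each $\xi$ is represented as the number of initial successes in a Bernoulli sequence. Factors $h_0$ and $h_y$ are included by writing $h=\sum_{l\ge1}\mathbf 1(h\ge l)$.

The new sites divide the chain into $k+1$ links. Each link is empty, a single step, or a passage through a cluster. The weight $w$ is multiplicative. Summed over its displacement, each link thus contributes at most $(2d\lambda)^2(1+G_t)$, including the factor $\max(h(t),1)$ at an end of the chain. Also,
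\[
h_x(t+1)\le(1+A+A\xi_x(t+1))\max(h_x(t),1).
\]
The errors at time $t+1$, with these prefactors at $0$ and $y$, contribute at most $C\epsilon^k$. New connections therefore add at most
\[
C\sum_{k\ge1}\epsilon^k\,[2(2d\lambda)^2]^{k+1}\le C'\epsilon
\]
to each of $W_{t+1}$ and $G_{t+1}$. This proves \eqref{WG}.

\end{document}
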